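# The Input Energy Needed to Recover the Order of a Stable Linear System

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much input energy is needed to recover the order $n$ of a stable linear system whose only disturbance is Gaussian output noise of variance $\sigma_z^2$. Let $s_1,\dots,s_n$ be its Hankel singular values and $\Lambda=\sum_i s_i^{-2}$. Consider a procedure that overestimates the order of any stable system with probability at most $\delta<1/4$, and finds the order of the given system with probability at least $1/2$. We prove that its expected energy is at least a universal constant times $\sigma_z^2\Lambda\log(\frac1{4\delta})/\log(en)$, even if it chooses its inputs adaptively and restarts the system. Conversely, a two-stage thresholding algorithm with restarts succeeds with energy of order $\sigma_z^2\Lambda\log(1/\delta)$, once its window is long enough and $\delta$ is small enough. No formula in the Hankel singular values can close the logarithmic gap: two systems with the same singular values attain its two ends. The lower bound rests on a new inequality for frequency-weighted model reduction.

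## 1 Introduction

We consider the problem of finding the order of a partially observed linear time-invariant system from noisy input-output data. Zheng, Jedra and Proutière [1] solve it with Thresholded Ho-Kalman, which counts the large singular values of an estimate of the Hankel matrix $H_\tau$. For $d_u$ inputs, $d_y$ outputs and multiple trajectories with white inputs, their sample complexity bound amounts, beyond a burn-in, to an input energy of order

$$
\sigma_z^2\,\frac{\tau d_u\min(d_y,\tau)\,\big(\tau d_u+\log(1/\delta)\big)}{s_n^2(H_\tau)}. \tag{1}
$$

They leave open the fundamental limits of estimating the rank, and point out that partial observation makes these limits hard to obtain.

In this work, we determine how far (1) can be improved at high confidence, for each stable system and over all ways of choosing the inputs. The smallest singular value alone does not give the answer. Up to a factor $\log(en)$, the optimal coefficient of $\sigma_z^2\log(1/\delta)$ is

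$$
\Lambda=\sum_{i=1}^n\frac1{s_i^2},
$$

where $s_i$ is the limit of $s_i(H_\tau)$ as $\tau\to\infty$. Our lower bound holds for every procedure that overestimates the order of stable systems with probability at most $\delta$. Its constant does not depend on the poles, on $d_u$ or on $d_y$. Our upper bound uses restarts, designed inputs and a long window. Thus the factor $\tau d_u\min(d_y,\tau)$ in (1) can be replaced by $\sum_i(s_n/s_i)^2\in[1,n]$, and at most a further logarithm can be gained.

The difficulty lies in the lower bound. A general matrix can lose rank along any of its singular directions, and an experiment must pay to exclude each of these possibilities. This suggests the sum $\Lambda$. However, deleting a singular direction of a Hankel matrix does not in general produce a system. We show that stable systems of order at most $n-1$ are nevertheless numerous enough to force the same total cost, up to a logarithm.

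## 2 Related work

Finite-sample guarantees for order selection appear in [1, 2, 3, 4]. The closest lower bound is that of Sarkar, Rakhlin and Dahleh [2, Section 5.4]. It allows adaptive inputs, but concerns one specially constructed pair of systems. Instance-specific lower bounds and input design are well developed for parameter estimation in fully observed systems [5, 6, 7]. For partially observed systems, [8, 9] give minimax bounds on estimation error. We know of no earlier lower bound for order recovery that holds for every stable system and involves all its singular values.

The reduction of testing to a max-min approximation problem is classical [10, 11]. For removing one state, the standard error bound is $s_n$ in $H_\infty$ norm, when a direct term is allowed [12]. It yields an energy lower bound of order $\sigma_z^2s_n^{-2}\log(1/\delta)$, which ours exceeds by a factor of up to $n/\log(en)$. Estimates in the opposite direction, showing that certain all-pass systems are hard to reduce in $H_2$ norm, are given in [13].

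Our proof uses several known tools. Lemma 4.2 is a "lurking isometry" argument [14], in the spirit of Glover's all-pass construction [12]. We also use the structure of state covariances [15], D-optimal designs [16] and the Kalman–Yakubovich–Popov (KYP) lemma [17]. Proposition 4.3 resembles the comparison of weak and strong admissibility in [18], but does not rely on it.

## 3 Preliminaries

### 3.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $s_i(M)$ for the $i$-th largest singular value of $M$. The matrix $M(\xi)$ is obtained from $M$ by discarding the singular values below $\xi$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants.

Let $\mathbb T$ be the unit circle. A *spectrum* is a measure $\nu$ on $\mathbb T$ with values in the positive semidefinite $d_u\times d_u$ matrices and with mass $\operatorname{tr}\nu(\mathbb T)=1$. For a transfer function $E$, define

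$$
\|E\|_\nu^2=\int_{\mathbb T}\operatorname{tr}\big(E\,d\nu\,E^*\big),\qquad \|E\|_\infty=\sup_{z\in\mathbb T}\|E(z)\|.
$$

### 3.2 Model and assumptions

A system $\mathcal G=(A,B,C)$ has real matrices and evolves as

$$
x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+z_t,\qquad x_1=0,
$$

where the $z_t\sim\mathcal N(0,\sigma_z^2I_{d_y})$ are independent and $\sigma_z>0$ is known. We identify $\mathcal G$ with its transfer function $C(zI-A)^{-1}B$. Its order is the dimension of a minimal realization.

**Assumption 3.1.** The true system is minimal, has order $n\ge1$, and is stable: the eigenvalues of $A$ lie in the open unit disc.

This assumption is in force throughout. Let $P=\sum_{k\ge0}A^kBB^\top (A^\top)^k$ and $Q=\sum_{k\ge0}(A^\top)^kC^\top CA^k$ be the Gramians. The Hankel singular values $s_1\ge\dots\ge s_n>0$ are the square roots of the eigenvalues of $PQ$. Let $H_\tau=(CA^{i+j}B)_{0\le i,j<\tau}$. For $\tau\ge n$, it has rank $n$, and $s_i(H_\tau)$ increases to $s_i$. Set

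$$
\Lambda=\sum_{i=1}^ns_i^{-2},\qquad \Lambda_\tau=\sum_{i=1}^ns_i^{-2}(H_\tau),\qquad \Lambda_*=\max\Big\{s_n^{-2},\frac{\Lambda}{\log(en)}\Big\}.
$$

### 3.3 Sound procedures and their energy

A *procedure* chooses each input from the past observations and an independent random seed. It may start a new trajectory from the zero state at any time. It stops at an almost surely finite time $T$ and returns an integer $\hat n$. Its *energy* on $\mathcal G$ is

$$
\mathcal E=\mathbb E_{\mathcal G}\sum_{t\le T}\|u_t\|^2 .
$$

For a fixed horizon and inputs $u_t\sim\mathcal N(0,\sigma_u^2I_{d_u})$, this is $d_u\sigma_u^2T$.

A procedure is *$\delta$-sound* if, on every stable system, $\hat n$ exceeds the order with probability at most $\delta$. This is the guarantee that thresholding provides when the threshold dominates the estimation error [1, Lemma 4.2]. We denote by $\mathcal E_\delta(\mathcal G)$ the infimum of the energies of $\delta$-sound procedures with $\mathbb P_{\mathcal G}(\hat n=n)\ge1/2$.

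## 4 Removing one state

In this section, we bound the error of the best model of order at most $n-1$ under an arbitrary frequency weighting.

**Theorem 4.1.** There is a universal constant $c_0$ such that the following holds under Assumption 3.1.

*(a) Every spectrum.* For every spectrum $\nu$, there is a stable system $\mathcal G'$ of order at most $n-1$ with

$$
\|\mathcal G-\mathcal G'\|_\nu^2\le\frac{c_0}{\Lambda_*}\le\frac{c_0\log(en)}{\Lambda},\qquad \|\mathcal G-\mathcal G'\|_\infty^2\le\frac{c_0\,n}{\Lambda_*}.
$$

*(b) A hard spectrum.* There is a spectrum $\nu$ such that $\|\mathcal G-\mathcal G'\|_\nu^2\ge1/\Lambda$ for every stable $\mathcal G'$ of order at most $n-1$.

Part (a) has two ingredients. The first builds a reduced model from any auxiliary output of the same state.

**Lemma 4.2.** Let $\mathcal F(z)=D_f+C_f(zI-A)^{-1}B$, with $C_f,D_f$ real, and let $Q_f$ be the observability Gramian of $(A,C_f)$. If $Q_f\preceq Q$, there is a stable system $\mathcal G'$ of order at most $\operatorname{rank}(Q-Q_f)$ such that, on $\mathbb T$,

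$$
(\mathcal G-\mathcal G')^*(\mathcal G-\mathcal G')\preceq2\mathcal F^*\mathcal F+2D_f^\top D_f .
$$

Any nonzero $C_f$ can be rescaled so that $Q-Q_f$ is positive semidefinite and singular. It therefore suffices to find an output with a large Gramian relative to $Q$ and little power under $\nu$. The second ingredient provides one. We state it in continuous time, where the algebra is simpler.

**Proposition 4.3.** Let $A_c\in\mathbb C^{n\times n}$ be Hurwitz and let $A_c+A_c^*+B_cB_c^*=0$. Define

$$
\Phi(\omega)=(\mathrm i\omega I-A_c)^{-1}B_c,\qquad \Phi(\infty)=0,\qquad Q_W=\int_0^\infty e^{A_c^*r}W^*We^{A_cr}\,dr .
$$

Let $\mu$ be a positive semidefinite matrix measure on $\mathbb R\cup\{\infty\}$ of mass at most $3$. Put $\Gamma=\int\Phi\,d\mu\,\Phi^*$, and assume that $\Phi(\omega)\Phi(\omega)^*\preceq n\Gamma$ for all $\omega$. Suppose that $F\succeq0$ and $\kappa\ge0$ satisfy

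$$
\lambda_{\max}(FQ_W)\le\kappa\operatorname{tr}(W\Gamma W^*) \tag{2}
$$

for every complex matrix $W$ with $n$ columns. Then $\|F\|\le12\kappa$ and $\operatorname{tr}F\lesssim\kappa\log(en)$.

We apply this with $P=I$ and $F=Q^{-1}$, so that $\operatorname{tr}F=\Lambda$. The proof decomposes $\operatorname{tr}F$ over time scales. The poles may occupy an arbitrarily wide range of scales, so a uniform bound at each scale is not enough. Instead, we charge each scale to the input power explained by states whose decay rates are within a factor $n^2$ of that scale. Each unit of power is then charged $O(\log(en))$ times.

## 5 Lower bound for adaptive inputs

**Theorem 5.1.** Let Assumption 3.1 hold and let $\delta\in(0,1/4)$. Consider a procedure such that:

1. $\mathbb P_{\mathcal G}(\hat n\ge n)\ge1/2$;
2. $\mathbb P_{\mathcal G'}(\hat n\ge n)\le\delta$ for every stable $\mathcal G'$ of order less than $n$ with $\|\mathcal G-\mathcal G'\|_\infty^2\le c_0n/\Lambda_*$.

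Then its energy on $\mathcal G$ satisfies

$$
\mathcal E\ \ge\ \frac{\sigma_z^2\Lambda_*}{c_0}\log\frac1{4\delta}\ \ge\ \frac{\sigma_z^2}{c_0\log(en)}\sum_{i=1}^n\frac1{s_i^2}\,\log\frac1{4\delta}.
$$

Every $\delta$-sound procedure satisfies condition 2. The condition only involves alternatives of lower order, so knowing an upper bound on the order does not help. Neither does knowing a bound $\beta$ on the $H_\infty$ norm, as assumed in the single-trajectory setting of [1], provided that $\beta\ge\|\mathcal G\|_\infty+\sqrt{c_0n/\Lambda_*}$.

With a fixed horizon and white inputs, for one trajectory or many, the theorem reads

$$
T\gtrsim\frac{\sigma_z^2}{d_u\sigma_u^2}\,\frac{\Lambda}{\log(en)}\log\frac1{4\delta}.
$$

## 6 Order recovery with designed inputs

### 6.1 Two-stage thresholding

To *probe* the system with $v\in\mathbb R^{\tau d_u}$, start a new trajectory, apply inputs with $(u_\tau^\top,\dots,u_1^\top)^\top=v$ followed by zeros, and record $y_{\tau+1},\dots,y_{2\tau}$. A probe has energy $\|v\|^2$ and returns $H_\tau v$ plus white noise.

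The first stage below is the thresholding step of [1]. The second stage confirms its answer, spending energy in inverse proportion to the squared singular values.

**Algorithm 1.** *Input:* window $\tau$, levels $\delta,\eta\in(0,1)$, budget $\mathcal E$.

1. Let $\theta_0^2=\mathcal E/(2\tau d_u)$. Probe with the columns of $\theta_0I_{\tau d_u}$, and divide the responses by $\theta_0$ to obtain $\hat H$. Set
$$\xi=\frac{2\sigma_z}{\theta_0}\Big(\sqrt{\tau d_u}+\sqrt{\tau d_y}+\sqrt{2\log(1/\eta)}\Big).$$
2. Let $\hat U\hat S\hat V^\top$ be the compact SVD of $\hat H(\xi)$, of rank $k$. If $k=0$, return $0$.
3. Let $\theta^2=\mathcal E/(2\operatorname{tr}\hat S^{-2})$. Probe with the columns of $\theta\hat V\hat S^{-1}$, and collect the responses in a matrix $Y$.
4. Return the number of singular values of $\hat U^\top Y$ that exceed $\gamma=\sigma_z\big(2\sqrt k+\sqrt{2\log(1/\delta)}\big)$.

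### 6.2 Guarantees

**Theorem 6.1.** Algorithm 1 uses energy at most $\mathcal E$ and has the following properties.

*(a) Soundness.* It is $\delta$-sound for every choice of $\tau$, $\eta$ and $\mathcal E$.

*(b) Order recovery.* If $\tau\ge n$ and $\mathcal E\gtrsim\max(\mathcal E_0,\mathcal E_1)$, where

$$
\mathcal E_0=\sigma_z^2\,\frac{\tau d_u\big(\tau d_u+\tau d_y+\log(1/\eta)\big)}{s_n^2(H_\tau)},\qquad \mathcal E_1=\sigma_z^2\Lambda_\tau\big(n+\log(1/\delta)\big),
$$

then $\hat n=n$ with probability at least $1-\delta-\eta$.

The term $\mathcal E_0$ does not depend on $\delta$, and $\Lambda_\tau\to\Lambda$. Hence, for fixed $\eta$, a long enough window and small enough $\delta$, the algorithm is optimal up to a factor of order $\log(en)$. It needs no knowledge of the system beyond a suitable window and budget. For the quantity $\mathcal E_\delta(\mathcal G)$, the range of $\delta$ can be made explicit.

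**Corollary 6.2.** Under Assumption 3.1, for all $\delta\le e^{-2n}$,

$$
\frac{\Lambda}{\log(en)}\ \lesssim\ \frac{\mathcal E_\delta(\mathcal G)}{\sigma_z^2\log(1/\delta)}\ \lesssim\ \Lambda .
$$

## 7 Examples

We first show that both ends of Corollary 6.2 are attained, and that the singular values do not determine which one applies. Let $d_u=d_y=n$ and consider two systems:

- $\mathcal G_1$ consists of parallel channels: $A=0$, $B=I$ and $C=\operatorname{diag}(1,\sqrt2,\dots,\sqrt n)$.
- $\mathcal G_2$ is a shift register: $Ae_i=e_{i+1}$ for $i<n$, $Ae_n=0$, $B=e_1e_1^\top$ and $C=I$.

**Proposition 7.1.** Both systems have Hankel singular values $\sqrt n,\dots,\sqrt2,1$, so that $\Lambda=\sum_{i\le n}1/i$ is of order $\log(en)$. For $\delta\le e^{-2n}$,

$$
\mathcal E_\delta(\mathcal G_1)\gtrsim\sigma_z^2\log(en)\log(1/\delta),\qquad \mathcal E_\delta(\mathcal G_2)\lesssim\sigma_z^2\log(1/\delta).
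$$

Next, consider the scalar delay $\mathcal G(z)=z^{-n}$ with $\tau=n+1$. All nonzero singular values equal $1$, so $\Lambda=n$. For $\delta\le e^{-2n}$, the bound (1) is of order $\sigma_z^2n\log(1/\delta)$. By Theorem 5.1, no sound procedure improves on it by more than a factor of order $\log(en)$, whatever its inputs. A lower bound based on $s_n$ alone would miss a factor $n$.

Finally, white inputs can be far from optimal. For $\mathcal G(z)=(1-p^2)/(z-p)$ with $|p|<1$, we have $\Lambda=1$, while the squared $H_2$ norm is $1-p^2$. Apply inequality (9) below with $\mathcal G'=0$. It shows that any $\delta$-sound procedure with white inputs and a fixed horizon needs energy at least $\sigma_z^2\log(\frac1{4\delta})/(1-p^2)$ to find the order with probability $1/2$.

## 8 Conclusion

We have shown that the energy needed to recover the order of a stable system at high confidence is governed by $\sum_is_i^{-2}$, up to a logarithm that the singular values cannot resolve. The lower bound covers single and multiple trajectories, whereas our matching upper bound uses restarts. We have not determined the optimal energy at moderate confidence, where the terms $n$ and $\mathcal E_0$ of Theorem 6.1 matter. Systems with process noise also remain to be treated.

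## A Proofs

### A.1 Proof of Lemma 4.2

Write $Q-Q_f=L^\top L$, where $L$ has $m=\operatorname{rank}(Q-Q_f)$ rows. Subtracting the two Lyapunov equations gives

$$
L^\top L+C_f^\top C_f=A^\top L^\top LA+C^\top C.
$$

The map $(Lx,C_fx)\mapsto(LAx,Cx)$ is therefore a well-defined isometry on its domain. Extend it by zero on the orthogonal complement to a real contraction $V$. Define a system with state in $\mathbb R^m$ by $x_1'=0$ and

$$
\begin{pmatrix}x'_{t+1}\\ y'_t\end{pmatrix}=V\begin{pmatrix}x'_t\\ -D_fu_t\end{pmatrix}+\begin{pmatrix}LBu_t\\0\end{pmatrix}.
$$

With $e_t=Lx_t-x_t'$, we obtain

$$
\begin{pmatrix}e_{t+1}\\ Cx_t-y'_t\end{pmatrix}=V\begin{pmatrix}e_t\\ C_fx_t+D_fu_t\end{pmatrix}.
$$

Taking squared norms and summing shows that, for every input,

$$
\sum_t\|Cx_t-y_t'\|^2\le\sum_t\|C_fx_t+D_fu_t\|^2.
$$

In particular, the transfer function $\tilde{\mathcal G}$ from $u$ to $y'$ has a square-summable impulse response, so its minimal realization is stable. The inequality extends to complex inputs, and by Parseval's identity it gives $(\mathcal G-\tilde{\mathcal G})^*(\mathcal G-\tilde{\mathcal G})\preceq\mathcal F^*\mathcal F$ on $\mathbb T$.

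The direct term of $\tilde{\mathcal G}$ is $-V_{22}D_f$, where $V_{22}$ is the lower right block of $V$. Let $\mathcal G'$ be $\tilde{\mathcal G}$ without this term. Since $\|V_{22}\|\le1$, the claim follows. $\square$

### A.2 Proof of Proposition 4.3

We drop the subscript $c$. Both Gramians of $(A,B,B^*)$ equal $I$. In particular $(A,B)$ is controllable, and the assumption $\Phi\Phi^*\preceq n\Gamma$ forces $\Gamma\succ0$.

For $\zeta=a+\mathrm i\omega$ with $a\ge0$, let $R(\zeta)=(\zeta I-A)^{-1}$ and $\Theta(\zeta)=I-B^*R(\zeta)B$. The identity $A+A^*=-BB^*$ gives

$$
I-\Theta^*\Theta=2aB^*R^*RB,\qquad\text{hence}\qquad\|\Theta(\zeta)\|\le1 .
$$

It also gives $\|aR(\zeta)\|\le1$. For $a>0$, define

$$
J_a=a\Gamma(I+a\Gamma)^{-1},\qquad Y_a=\frac1{2\pi}\int_{\mathbb R}R^*BB^*R\,d\omega=\int_0^\infty e^{-2ar}e^{A^*r}BB^*e^{Ar}dr\preceq I .
$$

We will use the formula

$$
w^*J_aw=\min_{w_1+w_2=w}\big\{a\,w_1^*\Gamma w_1+\|w_2\|^2\big\}. \tag{3}
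$$

**Step 1: decomposition over scales.** Take $W=B^*$ in (2). Then $Q_W=I$ and $W\Phi=I-\Theta$ has norm at most $2$. Hence $\|F\|\le12\kappa$, which is the first claim.

Next take a row $W=w^*$. Since $R(\zeta)=\int_0^\infty e^{-\zeta r}e^{Ar}dr$, the Cauchy–Schwarz inequality gives $2a|w^*Rv|^2\le v^*Q_Wv$ for all $v$. Maximize over $v=F^{1/2}e$ with $\|e\|=1$, and use (2). This yields $2aRFR^*\preceq\kappa\Gamma$.

The matrix $M=a^2RFR^*$ thus satisfies both $M\preceq\frac\kappa2a\Gamma$ and $M\preceq12\kappa I$. By (3) and the triangle inequality, $M\preceq24\kappa J_a$.

Let $\varphi(r)=\operatorname{tr}(B^*e^{Ar}Fe^{A^*r}B)$, so that $\int_0^\infty\varphi=\operatorname{tr}F$. Since $R^2=\int_0^\infty re^{-\zeta r}e^{Ar}dr$, Plancherel's theorem gives

$$
\int_0^\infty a^2r^2e^{-2ar}\varphi(r)\,dr=\frac1{2\pi}\int_{\mathbb R}\operatorname{tr}(B^*RMR^*B)\,d\omega\le24\kappa\operatorname{tr}(J_aY_a).
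$$

Integrate against $da/a$, using $\int_0^\infty ar^2e^{-2ar}da=1/4$:

$$
\operatorname{tr}F\le96\kappa\int_0^\infty\operatorname{tr}(J_aY_a)\,\frac{da}a . \tag{4}
$$

**Step 2: a bound at one scale.** Define

$$
\Xi=\int d\mu\,\Phi^*,\qquad \rho(\lambda)=\operatorname{tr}\big(\Xi(\Gamma+\lambda I)^{-1}\Xi^*\big).
$$

We show that

$$
\operatorname{tr}(J_aY_a)\le4\big(\rho(0)-\rho(1/a)\big). \tag{5}
$$

This step uses only that $A$ is Hurwitz, $A+A^*+BB^*=0$ and $\Gamma\succ0$.

By the resolvent identity,

$$
B^*R(\zeta)\Phi(\omega')=\frac{\Theta(\zeta)-\Theta(\mathrm i\omega')}{\zeta-\mathrm i\omega'} .
$$

The numerator has norm at most $2$. Integrating over $\omega$ gives $a\,\Phi(\omega')^*Y_a\Phi(\omega')\preceq2I$ for all $\omega'$.

For a controllable pair with $A$ Hurwitz, the KYP lemma [17] states that this frequency inequality is equivalent to the existence of a Hermitian $X$ with

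$$
2\operatorname{Re}\,x^*X(Ax+Bu)+a\,x^*Y_ax\le2\|u\|^2\qquad\text{for all }x,u. \tag{6}
$$

(The complex case follows from the real one by separating real and imaginary parts.) Taking $u=0$ gives $XA+A^*X\preceq0$, hence $X\succeq0$. Taking $u=B^*x$ gives $A(2I-X)+(2I-X)A^*\preceq0$, hence $X\preceq2I$.

Let $K=\Xi\Gamma^{-1}$ and $S=A+BK$. Since $A\Phi+B=\mathrm i\omega\Phi$, the matrix

$$
S\Gamma=A\Gamma+B\Xi=\int_{\mathbb R}\mathrm i\omega\,\Phi\,d\mu\,\Phi^*
$$

is skew-Hermitian. Thus $\Gamma^{-1}S+S^*\Gamma^{-1}=0$. Put $\tilde\Gamma=(\Gamma^{-1}+aI)^{-1}=J_a/a$. Then

$$
N:=S\tilde\Gamma+\tilde\Gamma S^*=a\tilde\Gamma(S+S^*)\tilde\Gamma\preceq a\tilde\Gamma K^*K\tilde\Gamma,
$$

because $S+S^*=K^*K-(K-B^*)^*(K-B^*)$. Moreover, $\operatorname{tr}N=0$. Indeed, in an orthonormal eigenbasis of $\Gamma$, the diagonal of $S$ is purely imaginary and $\tilde\Gamma$ is diagonal.

Now take $u=Kx$ in (6), and take the trace of the resulting matrix inequality against $\tilde\Gamma$. Writing $q=\operatorname{tr}(K\tilde\Gamma K^*)$, we get

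$$
\operatorname{tr}(J_aY_a)\le2q-\operatorname{tr}(XN)=2q+\operatorname{tr}\big((2I-X)N\big)\le2q+2a\operatorname{tr}(K\tilde\Gamma^2K^*)\le4q .
$$

The last inequality uses $a\tilde\Gamma\preceq I$. Finally, $\Gamma^{-1}\tilde\Gamma\Gamma^{-1}=\Gamma^{-1}-(\Gamma+a^{-1}I)^{-1}$, so $q=\rho(0)-\rho(1/a)$. This proves (5).

**Step 3: separating slow and fast states.** After a unitary change of basis, $A$ is lower triangular and the rates $\alpha_i=-\operatorname{Re}A_{ii}>0$ are nondecreasing. Let $b_i$ be the $i$-th row of $B$. Then $\|b_i\|^2=2\alpha_i$ and $A_{ij}=-b_ib_j^*$ for $j<i$.

The leading $k\times k$ block of $A$ and the first $k$ rows of $B$ form a Hurwitz pair $(A_k,B_k)$ with $A_k+A_k^*+B_kB_k^*=0$. We mark the objects built from this pair and $\mu$ with a superscript $(k)$, with $\rho^{(0)}=0$ and $\Theta^{(0)}=I$. By triangularity, $\Phi^{(k)}$ consists of the first $k$ rows of $\Phi$. Hence $\Gamma^{(k)}$ is the leading block of $\Gamma$, and $\Xi^{(k)}$ consists of the first $k$ columns of $\Xi$. We need four facts.

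(i) The $i$-th row of $\Phi(\omega)$ is $b_i\Theta^{(i-1)}(\mathrm i\omega)/(\mathrm i\omega-A_{ii})$. Its squared norm is at most $2/\alpha_i$, so $\Gamma_{ii}\le6/\alpha_i$.

(ii) By block inversion, the first $k$ columns of $B^*R$ equal $\Theta'B_k^*R^{(k)}$. Here $\Theta'$ is the contraction built from the trailing block of $A$ and the last $n-k$ rows of $B$. Hence the leading block of $Y_a$ is at most $Y_a^{(k)}$.

(iii) We have

$$
\rho^{(k)}(\lambda)=\max_W\Big\{2\operatorname{Re}\operatorname{tr}\big(W\Xi^{(k)*}\big)-\operatorname{tr}\big(W(\Gamma^{(k)}+\lambda I)W^*\big)\Big\}.
$$

Padding $W$ with zero columns shows that $\rho^{(k)}(\lambda)$ is nondecreasing in $k$. Expanding $\int\operatorname{tr}\big((I-W\Phi^{(k)})\,d\mu\,(I-W\Phi^{(k)})^*\big)\ge0$ shows that it is at most $3$.

(iv) For $j\ge1$, we have $\Gamma^{(j)}\succeq\big(2n\sum_{i\le j}\alpha_i\big)^{-1}I$. To see this, let $w\in\mathbb C^j$, and let $Q_w$ be the observability Gramian of $(A_j,w^*)$. The controllability Gramian of $(A_j,B_j)$ is $I$, so $\|Q_w\|$ is the squared Hankel norm of $w^*\Phi^{(j)}$. The Hankel norm is at most the $H_\infty$ norm, so $\|Q_w\|\le n\,w^*\Gamma^{(j)}w$. Therefore

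$$
\|w\|^2=\operatorname{tr}(B_j^*Q_wB_j)\le\Big(2\sum_{i\le j}\alpha_i\Big)\,n\,w^*\Gamma^{(j)}w .
$$

Fix $0\le j\le k\le n$, and let $\Gamma'$ be the trailing $(n-k)\times(n-k)$ block of $\Gamma$. Splitting a vector into its two blocks and using (3) gives $J_a\preceq2\operatorname{diag}(J_a^{(k)},a\Gamma')$. Combine this with (i), (ii), the bound $Y_a\preceq I$, and (5) for the pair $(A_k,B_k)$:

$$
\operatorname{tr}(J_aY_a)\le8\big(\rho^{(k)}(0)-\rho^{(k)}(1/a)\big)+12a\sum_{i>k}\frac1{\alpha_i}.
$$

Let $\epsilon=\frac{2n}a\sum_{i\le j}\alpha_i$. By (iv), $a^{-1}I\preceq\epsilon\Gamma^{(j)}$. By (iii),

$$
\rho^{(k)}(1/a)\ge\rho^{(j)}(1/a)\ge\frac{\rho^{(j)}(0)}{1+\epsilon}\ge\rho^{(j)}(0)-3\epsilon .
$$

Set $m_i=\rho^{(i)}(0)-\rho^{(i-1)}(0)$, so that $m_i\ge0$ and $\sum_im_i\le3$. We have shown that

$$
\operatorname{tr}(J_aY_a)\le8\sum_{j<i\le k}m_i+\frac{48n}a\sum_{i\le j}\alpha_i+12a\sum_{i>k}\frac1{\alpha_i}. \tag{7}
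$$

**Step 4: summing the scales.** For each $a$, apply (7) with

$$
j=\#\{i:\alpha_i<a/n^2\},\qquad k=\#\{i:\alpha_i\le na\}.
$$

Index $i$ appears in the first sum when $\alpha_i/n\le a\le n^2\alpha_i$, in the second when $a>n^2\alpha_i$, and in the third when $a<\alpha_i/n$. Integrated against $da/a$, its three contributions are $24m_i\log n$, $48/n$ and $12/n$. By (4),

$$
\operatorname{tr}F\le96\kappa\,(72\log n+60).\qquad\square
$$

### A.3 Proof of Theorem 4.1

*(a)* Choose real coordinates in which $P=I$, and set $F=Q^{-1}$. Then $\operatorname{tr}F=\Lambda$ and $\|F\|=s_n^{-2}$. Apply the bilinear transform

$$
A_c=(A-I)(A+I)^{-1},\qquad B_c=\sqrt2\,(A+I)^{-1}B,\qquad \mathrm i\omega=\frac{z-1}{z+1}.
$$

It identifies $\mathbb T$ with $\mathbb R\cup\{\infty\}$. The matrix $A_c$ is Hurwitz, $A_c+A_c^\top+B_cB_c^\top=0$, and $\Phi=\frac{z+1}{\sqrt2}(zI-A)^{-1}B$. For a measure $\mu$, write $\Gamma_\mu=\int\Phi\,d\mu\,\Phi^*$.

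Replacing $\nu(dz)$ by its average with $\overline{\nu(d\bar z)}$ leaves $\|E\|_\nu$ unchanged for every real system $E$. We may thus assume that $\Gamma_\nu$ and $\Sigma=\nu(\mathbb T)$ are real. Let $\nu_1$ be the white spectrum $\Sigma\,d\vartheta/2\pi$, where $z=e^{\mathrm i\vartheta}$. Then $\Gamma_{\nu_1}$ is real as well.

As $\mu$ ranges over all spectra, the matrices $\Gamma_\mu$ form a compact convex set. This set is closed under complex conjugation and contains a positive definite matrix. Hence $\log\det$ has a unique maximizer $\Gamma_{\nu_0}$ on it, and this maximizer is real. First-order optimality against point masses gives $v^*\Phi^*\Gamma_{\nu_0}^{-1}\Phi v\le n$ for all unit vectors $v$ and all frequencies. Thus $\Phi\Phi^*\preceq n\Gamma_{\nu_0}$.

Take $\mu=\nu+\nu_1+\nu_0$ and $\Gamma=\Gamma_\mu$, and let $\kappa$ be the smallest constant satisfying (2). It is finite because $\Gamma\succ0$. Proposition 4.3 gives $\kappa\gtrsim\Lambda_*$.

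Choose a complex $W_0\neq0$ with $\lambda_{\max}(FQ_{W_0})\ge\frac\kappa2\operatorname{tr}(W_0\Gamma W_0^*)$, and stack its real and imaginary parts into a real matrix $W$. Then $W^\top W=\operatorname{Re}(W_0^*W_0)\succeq\frac12W_0^*W_0$, so $Q_W\succeq\frac12Q_{W_0}$. Since $\Gamma$ is real, $\operatorname{tr}(W\Gamma W^\top)=\operatorname{tr}(W_0\Gamma W_0^*)$. After rescaling $W$,

$$
\lambda_{\max}(Q^{-1}Q_W)=1,\qquad\operatorname{tr}(W\Gamma W^\top)\le\frac4\kappa\lesssim\frac1{\Lambda_*}. \tag{8}
$$

Set $C_f=W(A+I)/\sqrt2$ and $D_f=WB/\sqrt2$, so that $\mathcal F=W\Phi$. Multiply $A_c^\top Q_W+Q_WA_c=-W^\top W$ by $(A+I)^\top$ on the left and by $A+I$ on the right. This gives $Q_W-A^\top Q_WA=C_f^\top C_f$, so $Q_f=Q_W$. By (8), $Q-Q_f$ is positive semidefinite and singular. Lemma 4.2 therefore provides a stable $\mathcal G'$ of order at most $n-1$.

The matrix $D_f$ is the zeroth Fourier coefficient of $\mathcal F$. Hence $\operatorname{tr}(D_f\Sigma D_f^\top)\le\|\mathcal F\|_{\nu_1}^2$ and $\|D_f\|\le\|\mathcal F\|_\infty$. We conclude that

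$$
\|\mathcal G-\mathcal G'\|_\nu^2\le2\|\mathcal F\|_\nu^2+2\|\mathcal F\|_{\nu_1}^2\le2\operatorname{tr}(W\Gamma W^\top),
$$

$$
\|\mathcal G-\mathcal G'\|_\infty^2\le4\|\mathcal F\|_\infty^2\le4n\operatorname{tr}(W\Gamma W^\top).
$$

Both claims follow from (8).

*(b)* Let $H=USV^\top$ be the compact SVD of the infinite Hankel matrix of $\mathcal G$. View the $i$-th column of $V$ as an input supported on times $t\le0$, with Fourier transform $\hat v_i$. Define the spectrum

$$
\nu=\frac1\Lambda\sum_is_i^{-2}\,\hat v_i\hat v_i^*\,\frac{d\vartheta}{2\pi}.
$$

Let $H'$ be the Hankel matrix of $\mathcal G'$. Keeping only the outputs at positive times gives

$$
\|\mathcal G-\mathcal G'\|_\nu^2\ge\Lambda^{-1}\|U-H'VS^{-1}\|_F^2\ge\Lambda^{-1},
$$

because $U$ has $n$ orthonormal columns and $H'$ has rank less than $n$. $\square$

### A.4 Proof of Theorem 5.1

We may assume that $\mathcal E<\infty$. Let $u^{(1)},u^{(2)},\dots$ be the inputs of the successive trajectories, each extended by zeros, and let $\hat u^{(\ell)}$ be their Fourier transforms. Choose a spectrum $\nu$ such that

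$$
\mathcal E\,d\nu=\mathbb E_{\mathcal G}\sum_\ell\hat u^{(\ell)}\hat u^{(\ell)*}\,\frac{d\vartheta}{2\pi}.
$$

(If $\mathcal E=0$, any spectrum will do.) Let $\mathcal G'$ be any stable system with $\mathbb P_{\mathcal G'}(\hat n\ge n)\le\delta$.

Compare the laws under $\mathcal G$ and $\mathcal G'$ of the history up to time $\min(T,N)$. The seed and the decision rules are the same under both. Given the past, $y_t$ is Gaussian with covariance $\sigma_z^2I$. The difference of its two means is the output of $\mathcal G-\mathcal G'$ on the current trajectory. By the chain rule and Parseval's identity, the Kullback–Leibler divergence is at most $\mathcal E\|\mathcal G-\mathcal G'\|_\nu^2/(2\sigma_z^2)$.

The event $\{T\le N,\ \hat n\ge n\}$ has probability at most $\delta$ under $\mathcal G'$. Call its probability under $\mathcal G$ $p_N$, so that $\lim_Np_N\ge1/2$. By data processing, the divergence is at least $p_N\log(1/\delta)-\log2$. Letting $N\to\infty$ gives

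$$
\mathcal E\,\|\mathcal G-\mathcal G'\|_\nu^2\ge\sigma_z^2\log\frac1{4\delta}. \tag{9}
$$

The spectrum $\nu$ is deterministic and does not depend on $\mathcal G'$. We can therefore apply (9) to the system given by Theorem 4.1(a), which is covered by condition 2. $\square$

### A.5 Proof of Theorem 6.1 and Corollary 6.2

A $p\times q$ matrix $Z$ of independent standard Gaussians satisfies, with probability at least $1-\delta$ [19],

$$
\|Z\|\le\sqrt p+\sqrt q+\sqrt{2\log(1/\delta)}. \tag{10}
$$

Each stage of the algorithm uses energy at most $\mathcal E/2$. Given the first stage,

$$
\hat U^\top Y=\theta\,\hat U^\top H_\tau\hat V\hat S^{-1}+\sigma_zZ,
$$

where $Z$ is a $k\times k$ standard Gaussian matrix. By (10), $\sigma_z\|Z\|\le\gamma$ with probability at least $1-\delta$.

*(a)* The rank of the first term is at most the order of the system. On the event $\sigma_z\|Z\|\le\gamma$, Weyl's inequality shows that $\hat n$ is at most this rank.

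*(b)* By (10), $\|\hat H-H_\tau\|\le\xi/2$ with probability at least $1-\eta$. The condition $\mathcal E\gtrsim\mathcal E_0$ ensures that $\xi\le\frac23s_n(H_\tau)$. On this event, Weyl's inequality gives $k=n$ and $\hat S_{ii}\ge\frac23s_i(H_\tau)$. Hence $\theta^2\ge2\mathcal E/(9\Lambda_\tau)$, and $\mathcal E\gtrsim\mathcal E_1$ ensures that $\theta>4\gamma$. Moreover,

$$
\hat U^\top H_\tau\hat V\hat S^{-1}=I-\hat U^\top(\hat H-H_\tau)\hat V\hat S^{-1},
$$

and the last term has norm at most $1/2$. If also $\sigma_z\|Z\|\le\gamma$, then $s_n(\hat U^\top Y)\ge\theta/2-\gamma>\gamma$, so $\hat n=n$.

For the corollary, the lower bound is Theorem 5.1, since $\log\frac1{4\delta}\gtrsim\log\frac1\delta$ for $\delta\le e^{-2}$. For the upper bound, choose $\tau\ge n$ with $\Lambda_\tau\le2\Lambda$. Replace the first stage by the fixed choices $\hat H=H_\tau$ and $\xi=s_n(H_\tau)$, computed from $\mathcal G$. The proof of (a) still applies to every system. On $\mathcal G$, the signal term is $\theta I$, so an energy of order $\sigma_z^2\Lambda(n+\log(1/\delta))$ gives $\hat n=n$ with probability at least $1-\delta$. Finally, $n\le\log(1/\delta)$. $\square$

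### A.6 Proof of Proposition 7.1

Both systems have $P=I$. Their observability Gramians are $\operatorname{diag}(1,\dots,n)$ and $\operatorname{diag}(n,\dots,1)$, which gives the singular values.

For $\mathcal G_1$, deleting channel $i$ yields a stable system of order $n-1$ whose squared error under a spectrum $\nu$ is $i\,\nu_{ii}(\mathbb T)$. Since $\sum_i\nu_{ii}(\mathbb T)=1$, one of these errors is at most $1/\Lambda$. By (9), $\mathcal E_\delta(\mathcal G_1)\ge\sigma_z^2\Lambda\log\frac1{4\delta}$.

For $\mathcal G_2$, let $\gamma=\sigma_z\big(2\sqrt n+\sqrt{2\log(1/\delta)}\big)$. Apply the single impulse $u_1=3\gamma e_1$, and return the number of singular values of the matrix $(y_2,\dots,y_{n+1})$ that exceed $\gamma$. Under any system of order $m$, the mean of this matrix has rank at most $m$. By (10), the procedure is $\delta$-sound. Under $\mathcal G_2$, the mean is $3\gamma I$, so $\hat n=n$ with probability at least $1-\delta$. The energy is $9\gamma^2\lesssim\sigma_z^2\log(1/\delta)$. $\square$
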